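# OPTIMAL INCREMENTAL TRAINING OF EQUALLY WEIGHTED GENERATOR GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group of generators can be grown by training one new member at a time and giving all members equal weight. In a Hilbert space, the greedy choice of training targets drives the mixture towards the projection of the data onto the convex hull of the generator's range. With exact training and a range of radius $R$, the best known bound on the excess squared error after $n$ rounds is $R^2(1+\ln n)/n$. We give a rule for choosing the targets whose excess is at most $R^2(\frac12\ln n+O(1))/n$ at every $n$, and which tolerates inexact training. We also determine the exact minimax error for every budget and every positive distance between the data and the convex hull. Our rule knows neither quantity, yet its guarantee is within $O(R^2/n)$ of that value. In the worst case, the greedy rule is asymptotically a factor of two from optimal.

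## 1 INTRODUCTION

A generative adversarial network (Goodfellow et al., 2014) looks for a good approximation to a data distribution $\rho$ in the set $\Pi$ of distributions that its generator can produce. When $\Pi$ is not convex, a mixture of generators can be much closer to $\rho$ than any single one.

The paper *Incremental Training of Multi-Generative Adversarial Networks*, cited below as [ITG], builds such a mixture greedily. If $T_{k-1}$ is the average of the generators trained so far, the next one is trained on the signed target $k\rho-(k-1)T_{k-1}$. The main theorem of [ITG] (Proposition 2, made precise in Lemma 2) concerns a connected, bounded subset $\Pi$ of a Hilbert space. It states that if every round is solved to tolerance $\epsilon$, then $\limsup_n\|T_n-\rho\|\le D+\epsilon$, where $D$ is the distance from $\rho$ to the convex hull of $\Pi$.

Each round costs a full training run, so the speed of this convergence matters. Two questions arise:

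1. What is the smallest error that any choice of targets can guarantee after $n$ rounds?
2. Can a single rule reach it without knowing when training will stop?

We answer both in the setting of that theorem: a Hilbert norm, equal weights, one training run per round, and no generator discarded.

- We give a rule that converges for every bounded range, with an explicit error bound for every $n$ and $\epsilon$ (Theorem 1).
- We find the exact minimax excess $\|T_n-\rho\|^2-D^2$ under exact training (Theorem 2). Up to an additive $2R^2/n$, it equals $\frac{R^2}{2n}\ln(1+n\min\{1,D^2/R^2\})$. The rule of Theorem 1 matches it up to $O(R^2/n)$, for all $n$ and $D$ at once.
- We show that the leading constant $\frac12$ is forced at all times by one fixed range, whereas the worst-case constant of the greedy rule is $1$ (Propositions 1 and 2).

### 1.1 RELATED WORKS

Earlier results fall into two groups, according to how the members of the mixture are weighted.

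#### 1.1.1 UNEQUAL WEIGHTS

Greedy approximation in convex hulls goes back to Frank & Wolfe (1956), Jones (1992) and Barron (1993). Lee et al. (1996) treat targets outside the hull. Garber & Wolf (2021) study Frank–Wolfe methods with a nearest extreme point oracle, which is essentially our model of a training run. AdaGAN (Tolstikhin et al., 2017) applies boosting to generators.

If later members receive larger weights, the excess can be made $O(R^2/n)$; see Jaggi (2013). Such methods discount their early choices. In [ITG]'s theorem, and here, an early generator keeps its full share.

#### 1.1.2 EQUAL WEIGHTS

Equal weights correspond to the step size $1/k$, for which Frank–Wolfe methods have an $O(\ln n/n)$ guarantee (Freund & Grigas, 2016). The closest results concern greedy minimization of kernel discrepancies, which is the rule of [ITG] on a finite set. Riabiz et al. (2022), Teymur et al. (2021) and Pronzato (2021) prove bounds of the form $D^2+A(1+\ln n)/n$, where $A$ bounds $\|p-\rho\|^2$ on $\Pi$. The recent monograph of Liu et al. (2026) states the same bound for Stein thinning. Pronzato removes the logarithm for kernel herding when the best affine combination of the candidates has nonnegative weights.

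These works analyse a fixed selection rule, while we optimize over all rules. Our lower bounds use the resisting oracle of Nemirovski & Yudin (1983). Matching a method exactly with a chain-like instance follows the approach of Drori (2017) to smooth convex minimization. A logarithmic cost of uniform averaging is also known for stochastic gradient descent (Rakhlin et al., 2012).

## 2 PRELIMINARIES

As in [ITG], distributions are points of a real Hilbert space $\mathcal H$, such as densities in $L^2$ or kernel mean embeddings. The range $\Pi$ is a nonempty set contained in some ball of radius $R>0$. Let $K$ be its closed convex hull, let $q$ be the projection of $\rho$ onto $K$, and put $D=\|q-\rho\|$. We write $H_n=\sum_{k\le n}1/k$.

### 2.1 TARGET RULES

In round $k$, a *rule* chooses a target $t_k\in\mathcal H$ from $\rho,p_1,\dots,p_{k-1}$. Training then returns some $p_k\in\Pi$ with

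$$\|p_k-t_k\|\le\inf_{p\in\Pi}\|p-t_k\|+\epsilon. \tag{$\star$}$$

After $n$ rounds the group outputs $T_n=\frac1n\sum_{k\le n}p_k$. A guarantee must hold for every sequence satisfying $(\star)$.

A rule is *affine* if $t_k$ is always an affine combination of $\rho,p_1,\dots,p_{k-1}$. Expectations under such a target can be estimated by sampling from the data and from the existing generators. The *greedy rule* $t_k=k\rho-(k-1)T_{k-1}$ is affine, and so are both rules below.

## 3 AN OPTIMAL TRAINING FRAMEWORK

### 3.1 TRAINING WITHOUT A FIXED BUDGET

The greedy target lies on the ray from the current mixture through $\rho$. We start the ray from a different base point $y_k$, which lags behind the mixture. It lies between $T_{k-1}$ and an average $z_{k-1}$ of the earlier base points. The lag is switched off when these two are far apart. It is also off during an initial phase, which lasts as long as the error stays below $2R/\sqrt k$.

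---
**Algorithm 1** Incremental Training with a Lagged Base Point

**Input:** $\rho$, $R$. Let $\vartheta(u)=\min\{\frac12,\max\{0,1-\frac u2\}\}$.

Train $p_1$ on $t_1=\rho$, and set $T_1=y_1=z_1=p_1$. For $k=2,3,\dots$:

1. Set $u_k=k\|z_{k-1}-T_{k-1}\|^2/R^2$.
2. If $j\|T_j-\rho\|^2\le4R^2$ for all $j<k$, set $\theta_k=0$. Otherwise set $\theta_k=\vartheta(u_k)$.
3. Set $y_k=T_{k-1}+\theta_k(z_{k-1}-T_{k-1})$ and $\gamma_k=(1-\theta_k)/k$.
4. Train $p_k$ on $t_k=y_k+(\rho-y_k)/\gamma_k$, and update $T_k$.
5. Let $z_k$ be the average of $y_1,\dots,y_k$ with weights proportional to $1-1/j$.

---

A round with $\theta_k=0$ is a greedy round.

### 3.2 TRAINING WITH A FIXED BUDGET

If the number of rounds $N\ge2$ is known, the targets can use precomputed coefficients. Here we allow any weights $w_1\ge\dots\ge w_N>0$ with sum one, and we write $W_k=\sum_{i\le k}w_i$.

Given $\tau\ge0$, define $v_1,\dots,v_N\ge0$ successively by

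$$V_0=\tau,\qquad V_k=V_{k-1}+v_k,\qquad v_kV_k=w_k(1-W_k). \tag{1}$$

---
**Algorithm 2** Incremental Training with $N$ Rounds

For $k=1,\dots,N$, train $p_k$ on

$$t_k=\rho-\sum_{i<k}\frac{w_kw_i+v_kv_i}{w_k^2+v_k^2}\,(p_i-\rho).$$

**Output:** $T^w=\sum_kw_kp_k$.

---

## 4 THEORETICAL ANALYSES

This section states the results. All proofs are in Appendix A.

### 4.1 CONVERGENCE ANALYSIS

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $\Pi$ in a ball of radius $R$, every $\rho$, every $\epsilon\ge0$ and every $n\ge1$, Algorithm 1 satisfies*

$$\|T_n-\rho\|\le\sqrt{D^2+\frac{R^2}{n}\Big(\frac{\Lambda_n}{2}+C\Big)}+\Big(1+\frac{C}{\sqrt n}\Big)\epsilon, \tag{2}$$

*where $\Lambda_n=\ln\big(1+n\min\{1,(D+\epsilon)^2/R^2\}\big)$. It also satisfies*

$$\|T_n-\rho\|\le\sqrt{D^2+CR^2H_n/n}+\epsilon. \tag{3}$$

Either bound gives the limit $D+\epsilon$ of [ITG], without connectedness. For $\epsilon\le2R$, no rule can guarantee a smaller limit. Indeed, let $\Pi$ be a segment of length $\epsilon$ pointing away from $\rho$, and let training always return its far end.

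### 4.2 OPTIMALITY

Let $\mathcal H$ be infinite-dimensional and let $\epsilon=0$. Define $\mathcal E(w,D,R)$ as the infimum, over deterministic rules, of the worst-case value of $\|T^w-\rho\|^2-D^2$. The worst case is over ranges with parameters $D,R$ and sequences satisfying $(\star)$. The rule may know $w$, $D$ and $R$, and it need not be affine.

**Theorem 2.** *For all $D,R>0$ and all weights as in Section 3.2,*

$$\mathcal E(w,D,R)=\min_{\tau\ge0}B(\tau),\qquad B(\tau)=\tau^2D^2+R^2\sum_{k=1}^N(w_k^2+v_k^2).$$

*The lower bound holds already for connected ranges. For every $\tau,\epsilon\ge0$, Algorithm 2 satisfies $\|T^w-\rho\|\le\sqrt{D^2+B(\tau)}+2\epsilon$.*

*For equal weights, $B(0)\le R^2(2+\frac12\ln N)/N$, and*

$$0\le\frac{N\,\mathcal E(w,D,R)}{R^2}-\frac12\ln\Big(1+N\min\Big\{1,\frac{D^2}{R^2}\Big\}\Big)\le2. \tag{4}$$

By (2) and (4), under exact training, not knowing $N$ and $D$ costs only $O(R^2/N)$.

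The hard range in Theorem 2 depends on $N$. For affine rules, one range is hard at all times.

**Proposition 1.** *For all $D,R>0$ there are a connected range with these parameters and a way of choosing exact nearest points such that every affine rule, randomized or not, satisfies*

$$\|T_n-\rho\|^2-D^2\ge\frac{R^2}{n}\Big(\frac12\ln n-C'\Big)\qquad\text{for all }n.$$

*Here $C'$ depends only on $D/R$.*

The next statement shows that a better analysis of the greedy rule could not recover the factor of two.

**Proposition 2.** *With $\epsilon=0$, the greedy rule has excess at most $R^2H_n/n$. For all $D,R>0$ and $\eta\in(0,1)$, there is a connected range with these parameters on which it satisfies*

$$\liminf_{n\to\infty}\frac{n}{\ln n}\big(\|T_n-\rho\|^2-D^2\big)\ge(1-\eta)^2R^2.$$

The upper bounds also apply when $\Pi$ consists of the kernel embeddings of finitely many candidate points. Centring the ball at $\rho$ gives the following.

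**Corollary 1.** *Let $A=\max_{p\in\Pi}\|p-\rho\|^2$, and let $D$ be the smallest maximum mean discrepancy of a probability measure on the candidates. Algorithm 2, with equal weights and $\tau=0$, selects $N$ points with squared discrepancy at most $D^2+A(2+\frac12\ln N)/N$. Algorithm 1 selects one sequence whose first $n$ points achieve $D^2+A(\frac12\ln n+O(1))/n$ for every $n$.*

This halves the leading term of the bounds in Section 1.1.2. Like greedy selection, both algorithms need one new kernel column per round.

## 5 FUTURE WORK

Our results, like Lemma 2 of [ITG], concern Hilbert norms. We do not know the optimal targets for $f$-divergences or for the Wasserstein distance. Our lower bounds use infinite-dimensional ranges, so faster rates may be possible under further assumptions on $\Pi$. We have not optimized the constant $C$ or tested the algorithms on trained networks.

## A MISSING PROOFS

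By translating and scaling, we assume throughout that $\rho=0$ and $R=1$. Thus $\|q\|=D$, and $K$ has diameter at most $2$.

### A.1 ESTIMATES FOR ONE ROUND

The first lemma is the standard averaging argument of Maurey, Jones and Barron.

**Lemma 1.** *For every $t\in\mathcal H$, $\ \inf_{p\in\Pi}\|p-t\|^2\le\|q-t\|^2+1$.*

*Proof.* Let $o$ be the centre of a unit ball containing $\Pi$. For $p\in\Pi$,
$$\|p-t\|^2\le1+2\langle p-o,o-t\rangle+\|o-t\|^2.$$
The right side is continuous and affine in $p$. Its infimum over $\Pi$ is therefore at most its value at $q\in K$, which is $1+\|q-t\|^2-\|q-o\|^2$. $\square$

We will use the following facts, valid for $0<\kappa<1$:

$$\|a+b\|^2\le\frac{\|a\|^2}{\kappa}+\frac{\|b\|^2}{1-\kappa},\qquad \inf_{0<\kappa<1}\Big(\frac{r^2}{\kappa}+\frac{\epsilon^2}{1-\kappa}\Big)=(r+\epsilon)^2\quad(r\ge0). \tag{5}$$

**Lemma 2.** *Let $0<\gamma\le1$ and $0<\kappa<1$, and put $L=D^2/\kappa+\epsilon^2/(1-\kappa)$. If $p$ satisfies $(\star)$ for the target $-(1-\gamma)y/\gamma$, then*

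$$\|p\|^2-(1-\gamma)\|p-y\|^2+\kappa(1-\gamma)\|y-q/\kappa\|^2\le L+\gamma+\gamma^2/\kappa.$$

*Proof.* By Lemma 1, $\|\gamma p+(1-\gamma)y\|$ is at most $\gamma\epsilon$ plus the norm of the vector $(\gamma q+(1-\gamma)y,\gamma)\in\mathcal H\oplus\mathbb R$. Let $(\xi,\xi_0)$ have norm $\epsilon$ and the direction of this vector, and put $s=q+\xi$. Then
$$\|\gamma p+(1-\gamma)y\|^2\le\|\gamma s+(1-\gamma)y\|^2+\gamma^2(1+\xi_0)^2.$$
Apply the identity $\|\gamma x+(1-\gamma)y\|^2=\gamma\|x\|^2+(1-\gamma)\|y\|^2-\gamma(1-\gamma)\|x-y\|^2$ on both sides. This gives
$$\|p\|^2-(1-\gamma)\|p-y\|^2\le\|s\|^2-(1-\gamma)\|s-y\|^2+\gamma(1+\xi_0)^2.$$

We now use three relations:
$$\|s\|^2=\frac{D^2}{\kappa}+\frac{\|\xi\|^2}{1-\kappa}-\frac{\kappa}{1-\kappa}\|s-q/\kappa\|^2,$$
$$\kappa(1-\gamma)\|y-q/\kappa\|^2\le(1-\gamma)\|s-y\|^2+\frac{\kappa}{1-\kappa}\|s-q/\kappa\|^2,$$
$$\gamma(1+\xi_0)^2\le\frac{\gamma}{1-\gamma(1-\kappa)}+\frac{\xi_0^2}{1-\kappa}\le\gamma+\frac{\gamma^2}{\kappa}+\frac{\xi_0^2}{1-\kappa}.$$
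The first follows by expansion and the second from (5). The third follows from (5) with $1-\gamma(1-\kappa)$, which is at least $\kappa$, in place of $\kappa$. Combining them with $\|\xi\|^2+\xi_0^2=\epsilon^2$ proves the lemma. $\square$

### A.2 PROOF OF THEOREM 1

Every point of $\Pi$ satisfies $(\star)$ with tolerance $2$, so we may assume $\epsilon\le2$. All the points $p_k,T_k,y_k,z_k$ lie in $K$. In this proof, $C$ and the constants in $O(\cdot)$ are absolute; in particular they do not depend on $\kappa$.

Put $\gamma_1=1$, $\mu_k=1-1/k$ and $M_k=\sum_{j\le k}\mu_j=k-H_k$. For $k\ge2$, put
$$\alpha_k=\mu_k/M_k,\qquad \delta_k=z_{k-1}-T_{k-1},\qquad g_k=p_k-T_{k-1},\qquad \Delta_k=u_{k+1}-u_k,$$
$$X_k=(1-\gamma_k)\|p_k-y_k\|^2-\mu_k\|g_k\|^2,\qquad Q_k=\mu_k(1-\alpha_k)(1-\theta_k)^2\|\delta_k\|^2.$$
Set $X_1=Q_1=0$. Note that $X_k=0$ whenever $\theta_k=0$. Since $M_k\ge(k-1)/2$, we have $\alpha_k\le2/k$ and $k\alpha_k=1+O(\ln k/k)$.

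**Step 1: a potential.** Fix $\kappa\in(0,1)$. Let $\Psi_0=0$ and
$$\Psi_k=k\|T_k\|^2+\kappa M_k\|z_k-q/\kappa\|^2.$$
For $k\ge2$ we have $z_k=z_{k-1}+\alpha_k(y_k-z_{k-1})$ and $z_{k-1}-y_k=(1-\theta_k)\delta_k$. The update formulas for the two means give
$$k\|T_k\|^2-(k-1)\|T_{k-1}\|^2=\|p_k\|^2-\mu_k\|g_k\|^2,$$
$$M_k\|z_k-q/\kappa\|^2-M_{k-1}\|z_{k-1}-q/\kappa\|^2=\mu_k\|y_k-q/\kappa\|^2-Q_k.$$
Since $\mu_k\le1-\gamma_k$, Lemma 2 yields, for all $k\ge1$,

$$\Psi_k-\Psi_{k-1}\le L+\frac{1}{\kappa k^2}+X_k+\gamma_k-\kappa Q_k. \tag{6}$$

**Step 2: the initial phase.** Let $n_0$ be the first index with $n_0\|T_{n_0}\|^2>4$, or $\infty$ if there is none. The theorem is immediate for $n<n_0$, so assume $n\ge n_0$.

Rounds $k\le n_0$ are greedy. For them, Lemma 1 gives
$$k\|T_k\|\le\sqrt{\big((k-1)\|T_{k-1}\|+D\big)^2+1}+\epsilon.$$
By induction, $k\|T_k\|\le\sqrt k+k(D+\epsilon)$. At $k=n_0$ this forces $n_0(D+\epsilon)^2>1$. Hence

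$$\sum_{k=n_0+1}^n\frac1k\le\ln\frac n{n_0}\le\Lambda_n. \tag{7}$$

Let $m=n_0-1$. If $m\ge1$, then $mD^2\le m\|T_m\|^2\le4$. If $m\ge2$, then also
$$\|z_m\|\le M_m^{-1}\sum_{j=2}^m\|T_{j-1}\|\le8/\sqrt{m-1}.$$
As $M_1=0$, in all cases $\Psi_m\le C/\kappa$. By (6), $\Psi_{n_0}\le L+C/\kappa$.

**Step 3: the later rounds.** For $k\ge2$ we have $\delta_{k+1}=\delta_k-\zeta_k/k$, where $\zeta_k=g_k+k\alpha_k(1-\theta_k)\delta_k$ has norm at most $6$. Therefore
$$\Delta_k=\|\delta_k\|^2-2(1+1/k)\langle\delta_k,\zeta_k\rangle+(k+1)\|\zeta_k\|^2/k^2.$$

Suppose that $u_k\le50$, so that $\|\delta_k\|=O(k^{-1/2})$. Dropping the index on $\theta,\delta,g,u$, we get

$$\Delta_k=-2\langle\delta,g\rangle+(2\theta-1)\|\delta\|^2+\|g\|^2/k+O(k^{-3/2}). \tag{8}$$

Moreover $p_k-y_k=g-\theta\delta$ and $1-\gamma_k-\mu_k=\theta/k$. Hence
$$X_k=\frac{\theta\|g\|^2}{k}-2\theta\langle\delta,g\rangle+\theta^2\|\delta\|^2+O(k^{-3/2})=\theta\Delta_k+\frac{\theta(1-\theta)u}{k}+O(k^{-3/2}),$$
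$$Q_k=(1-\theta)^2u/k+O(k^{-3/2}).$$

For $0\le u\le2$ and $\theta=\vartheta(u)$, we claim that

$$(1-\theta)(1+\theta u)\le\frac1{2\kappa}+\kappa(1-\theta)^2u. \tag{9}$$

If $u\le1$, then $\theta=\frac12$, and (9) follows from $1+u(1-\kappa)/2\le2-\kappa\le1/\kappa$. If $1\le u\le2$, then (9) reads
$$\frac u2\Big(1+u-\frac{u^2}2\Big)\le\frac1{2\kappa}+\frac{\kappa u^3}4.$$
There are two cases.

- When $u^3\le2$, the right side is at least its value at $\kappa=1$. The inequality at that value is $(u-1)^2(u+1)\ge0$.
- When $u^3>2$, the right side is at least $u\sqrt{u/2}\ge3u/4$, and the left side is at most $3u/4$.

This proves (9). Consequently, for $k>n_0$ with $u_k\le2$,

$$X_k+\gamma_k-\kappa Q_k\le\theta_k\Delta_k+\frac1{2\kappa k}+O(k^{-3/2}),\qquad X_k\le\theta_k\Delta_k+O(1/k). \tag{10}$$

Both inequalities also hold when $u_k>2$. In that case $\theta_k=X_k=0$ and $Q_k\ge2/k-O(k^{-2})$, and we use $1-2\kappa\le1/(2\kappa)$.

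Call a round $k>n_0$ *active* if $\min(u_k,u_{k+1})<2$, and let $J_n$ be the sum of $\Delta_k^2$ over active rounds $k\le n$. Put $h(u)=\int_0^u\vartheta$, which takes values in $[0,\frac34]$. Since $\vartheta$ is $\frac12$-Lipschitz,
$$\theta_k\Delta_k\le h(u_{k+1})-h(u_k)+\Delta_k^2/4.$$
In an inactive round, both $\theta_k\Delta_k$ and $h(u_{k+1})-h(u_k)$ vanish. Thus $\sum_{k=n_0+1}^n\theta_k\Delta_k\le1+J_n$.

Summing (6), and using (7) and (10), gives
$$n\|T_n\|^2\le nL+(\Lambda_n/2+C)/\kappa+J_n.$$
The sequence does not depend on $\kappa$, so we may optimize by (5):

$$\|T_n\|^2\le\Big(\sqrt{D^2+(\Lambda_n/2+C)/n}+\epsilon\Big)^2+\frac{J_n}{n}. \tag{11}$$

In an active round, $\|\delta_{k+1}-\delta_k\|\le6/k$ implies $u_k,u_{k+1}\le50$. Then $|\Delta_k|\le C/\sqrt k$ by (8), and so $J_n\le CH_n$. With (11), this proves (3). With the second part of (10), it gives

$$\sum_{j\le k}X_j\le CH_k\qquad\text{for all }k. \tag{12}$$

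**Step 4: $u_k$ can rise only slowly.** To prove (2) we need a better bound on $J_n$. We obtain it by comparing different training runs with each other.

Fix $j\ge1$ and $x\in\Pi$. Condition $(\star)$ says that
$$\|y_j+\gamma_j(p_j-y_j)\|\le\|y_j+\gamma_j(x-y_j)\|+\gamma_j\epsilon.$$
For nonnegative numbers, $a\le b+e$ implies $a^2-b^2\le2ea$. Expanding the squares therefore gives
$$\langle y_j,p_j-x\rangle\le2\gamma_j+\epsilon(\|y_j\|+2\gamma_j).$$

We have $y_1=T_1$, and $\|y_j-T_{j-1}\|\le j^{-1/2}$ for $j\ge2$. So (3) gives $\|y_j\|\le D+\epsilon+C\sqrt{H_j/j}$. Put $E=\epsilon(D+\epsilon)$. Since $\epsilon\sqrt{H_j/j}\le\epsilon^2+H_j/j$, we obtain
$$\langle y_j,p_j-x\rangle\le C(H_j/j+E).$$
Use this for round $j$ with $x=p_k$, and for round $k$ with $x=p_j$. Adding the two gives

$$\langle y_j-y_k,\;p_k-p_j\rangle\ge-C(H_j/j+H_k/k+E). \tag{13}$$

Fix $k\ge2$, and let $\bar y$ be the unweighted mean of $y_1,\dots,y_{k-1}$. Then
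$$(k-1)\langle\bar y-y_k,g_k\rangle=\sum_{j<k}\langle y_j-y_k,p_k-p_j\rangle+\sum_{j<k}\langle y_j-\bar y,p_j-T_{k-1}\rangle.$$
By (13), the first sum is at least $-C(H_k^2+kE)$.

For the second sum, use $2\langle a,b\rangle\ge\|b\|^2-\|b-a\|^2$ and the fact that subtracting the mean does not increase a sum of squares. Twice the second sum is then at least
$$\sum_{j<k}\|p_j-T_{k-1}\|^2-\sum_{j<k}\|p_j-y_j\|^2=-\sum_{j<k}\big(X_j+\gamma_j\|p_j-y_j\|^2\big)\ge-CH_k.$$
Here we used $\sum_{j<k}\|p_j-T_{k-1}\|^2=\sum_{2\le j<k}\mu_j\|g_j\|^2$ and (12).

The weight vectors defining $\bar y$ and $z_{k-1}$ differ by at most $2H_{k-1}/(k-1)$ in $\ell^1$. Hence $\|\bar y-z_{k-1}\|\le CH_k/k$. Since $z_{k-1}-y_k=(1-\theta_k)\delta_k$ and $\theta_k\le\frac12$, it follows that $\langle\delta_k,g_k\rangle\ge-C(H_k^2/k+E)$. By (8),

$$\Delta_k\le C(H_k^2/k+E)\qquad\text{whenever }u_k\le50. \tag{14}$$

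**Step 5: conclusion.** Let $\bar\Delta_k=\min(u_{k+1},50)-\min(u_k,50)$. In an active round $\bar\Delta_k=\Delta_k$. If $\bar\Delta_k>0$, then $u_k<50$ and $\bar\Delta_k\le\Delta_k$, so (14) bounds the positive part $(\bar\Delta_k)_+$. Summation by parts gives $-\sum_{k=2}^n\bar\Delta_k/\sqrt k\le50$. Therefore
$$J_n\le C\sum_{k=2}^n\frac{|\bar\Delta_k|}{\sqrt k}=C\sum_{k=2}^n\frac{2(\bar\Delta_k)_+-\bar\Delta_k}{\sqrt k}\le C(1+E\sqrt n).$$

Insert this into (11) and enlarge $C$. With $r=\sqrt{D^2+(\Lambda_n/2+C)/n}\ge D$, we get
$$\|T_n\|^2\le(r+\epsilon)^2+C\epsilon(r+\epsilon)/\sqrt n\le\big(r+\epsilon+C\epsilon/\sqrt n\big)^2.$$
This is (2). $\square$

### A.3 A FAMILY OF HARD RANGES

We first describe how to make a sequence $x_1,x_2,\dots$ connected. Take a unit vector $f$ orthogonal to all $x_j$, and join consecutive points by the *arcs*
$$x_j(s)=(1-s)x_j+sx_{j+1}+\sqrt{s(1-s)}\,\|x_j-x_{j+1}\|\,f,\qquad0\le s\le1.$$
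For every $t\perp f$,

$$\|x_j(s)-t\|^2=(1-s)\|x_j-t\|^2+s\|x_{j+1}-t\|^2. \tag{15}$$

So the arcs change neither the infimum nor the supremum of the distances to such a $t$.

**Lemma 3.** *Let $D>0$, let $1>a_1\ge a_2\ge\cdots$ tend to $0$, and put $b_j=1-a_j$. Suppose that the recursion*

$$s_1=1+D^2,\qquad s_{j+1}=2b_j-b_j^2/s_j \tag{16}$$

*gives $s_j\ge1$ for all $j$. Then for every deterministic rule with $N$ rounds there are a connected range with parameters $D$ and $R=1$, and exact training results, such that*

$$\|T^w\|^2-D^2\ge\sum_{k=1}^Nw_k^2+2\sum_{k=1}^Na_kw_k(1-W_k). \tag{17}$$

*For affine rules, a single range and a single way of choosing nearest points work for all rules and all $N$.*

*Proof.* Put $d_j=\sqrt{s_j}$ and $c_j=d_j-b_j/d_j$. Then $c_j^2=s_j-s_{j+1}$, so $s_j$ is nonincreasing. Its limit solves $s=2-1/s$ and therefore equals $1$. Hence $\sum_jc_j^2=D^2$.

For orthonormal vectors $f,e_1,e_2,\dots$, define
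$$x_j=\sum_{i<j}c_ie_i+d_je_j,\qquad q=\sum_ic_ie_i.$$
Direct computation gives

$$\|x_j\|^2=D^2+1,\qquad\langle x_i,x_j\rangle=\langle x_i,q\rangle=D^2+a_i\quad(i<j). \tag{18}$$

Let $\Pi$ be the union of the arcs. Since $\|x_j-q\|^2=1-2a_j$, equation (15) shows that $\Pi$ lies in the unit ball about $q$. The $x_j$ converge weakly to $q$, so $q\in K$. Also $\langle p,q\rangle\ge D^2=\|q\|^2$ on $\Pi$. Hence $q$ is the projection of $0$ onto $K$.

Suppose that $t_k$ is orthogonal to $f$ and to all $e_j$ with $j\ge k$. Then all $x_j$ with $j\ge k$ are equally far from $t_k$. So one of $x_1,\dots,x_k$ is a nearest point of $\Pi$, and we let training return the one of least index.

For an affine rule, this orthogonality holds by induction. For a general deterministic rule, we arrange it as follows. After seeing $t_k$, choose $e_k$ orthogonal to $t_1,\dots,t_k,e_1,\dots,e_{k-1}$. This determines $x_k$ and the answer in round $k$. After round $N$, choose $f$ and the remaining $e_j$ orthogonal to all targets and to all vectors chosen so far.

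In both cases $p_k=x_{j_k}$ with $j_k\le k$. By (18) and the monotonicity of $(a_j)$, we have $\langle p_k,p_l\rangle\ge D^2+a_k$ for $k<l$. Expanding $\|\sum_kw_kp_k\|^2$ gives (17). $\square$

### A.4 PROOF OF THEOREM 2

**Upper bound.** Put $\ell_k=\sqrt{w_k^2+v_k^2}$ and
$$Y_k=\sum_{i\le k}w_ip_i+(1-W_k)q,\qquad Z_k=\sum_{i\le k}v_ip_i-V_kq,\qquad P_k=\|Y_k\|^2+\|Z_k\|^2.$$
Then $P_0=(1+\tau^2)D^2$ and $Y_N=T^w$.

Round $k$ adds $w_k(p_k-q)$ to $Y$ and $v_k(p_k-q)$ to $Z$, so it leaves $v_kY-w_kZ$ unchanged. By (1) and the definition of $t_k$,
$$w_kY_{k-1}+v_kZ_{k-1}=\ell_k^2(q-t_k),\qquad w_kY_k+v_kZ_k=\ell_k^2(p_k-t_k).$$
Hence, with $G_k=\|v_kY_k-w_kZ_k\|^2/\ell_k^2$,
$$P_{k-1}=\ell_k^2\|q-t_k\|^2+G_k,\qquad P_k=\ell_k^2\|p_k-t_k\|^2+G_k.$$

Lemma 1 and the triangle inequality in $\mathbb R^2$ give $\sqrt{P_k}\le\sqrt{P_{k-1}+\ell_k^2}+\ell_k\epsilon$. By induction,
$$\|T^w\|\le\sqrt{P_N}\le\sqrt{D^2+B(\tau)}+\epsilon\sum_k\ell_k.$$
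Finally, $V_k^2-V_{k-1}^2\le2v_kV_k$ implies $V_N^2\le\tau^2+2\sum_kw_k(1-W_k)\le\tau^2+1$. So $\sum_k\ell_k\le1+V_N-\tau\le2$.

**Lower bound.** Let $\tau>0$. The numbers $v_k=w_k(1-W_k)/V_k$ are nonincreasing, and $v_N=0$. Define
$$b_j=\prod_{k=j}^{N-1}\frac{V_k+v_{k+1}}{V_k+v_k},\qquad s_j=\frac{b_jV_j}{V_{j-1}}\qquad(1\le j\le N),$$
and put $b_j=s_j=1$ for $j>N$. Then $a_j=1-b_j$ lies in $[0,1)$ and is nonincreasing, and $b_N=s_N=1$. For $j<N$,
$$2b_j-\frac{b_j^2}{s_j}=\frac{b_j(V_j+v_j)}{V_j}=\frac{b_{j+1}V_{j+1}}{V_j}=s_{j+1}.$$
So the recursion in (16) holds for all $j$. Also $s_j-s_{j+1}=(s_j-b_j)^2/s_j\ge0$, which gives $s_j\ge1$.

The number $s_1$ depends continuously on $\tau$. It tends to $\infty$ as $\tau\to0$, because $V_1$ and $b_1$ have positive limits. It tends to $1$ as $\tau\to\infty$, because $v_k\le1/\tau$. Choose $\tau$ with $s_1=1+D^2$, so that Lemma 3 applies.

In the notation of that lemma, $c_j=d_jv_j/V_j$ for $j\le N$, and $c_j=0$ for $j\ge N$. Comparing coordinates gives
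$$\sum_{j\le N}v_jx_j=V_Nq.$$
Take the inner product of this identity with $q$, and then take its squared norm. By (18), we obtain
$$\sum_ja_jv_j=\tau D^2,\qquad(V_N-\tau)^2D^2+\sum_jv_j^2+2\sum_ja_jv_j(V_N-V_j)=V_N^2D^2.$$
Together these give $2\sum_ja_jv_jV_j=\tau^2D^2+\sum_jv_j^2$. By (1), the right side of (17) is therefore $B(\tau)$. So $\mathcal E\ge B(\tau)$ for this $\tau$, while the upper bound gives $\mathcal E\le B(\tau')$ for every $\tau'\ge0$. This proves the formula for $\mathcal E$.

**Equal weights.** Let a tilde denote multiplication by $\sqrt N$. Then
$$\tilde v_k\tilde V_k=1-k/N,\qquad NB(\tau)=1+\tilde\tau^2D^2+\sum_k\tilde v_k^2.$$
As above, $\tilde V_k^2\le\tilde\tau^2+2k$ and $\tilde V_N^2\le\tilde\tau^2+N-1$.

Whenever $\tilde V_{k-1}>0$, we have $\tilde v_k^2\le\tilde v_k/\tilde V_k\le\ln(\tilde V_k/\tilde V_{k-1})$. For $\tau=0$ we have $\tilde v_1^2=\tilde V_1^2=1-1/N$, so $NB(0)\le2+\frac12\ln N$. For $\tilde\tau=1/D$ we get $NB(\tau)\le2+\frac12\ln(1+ND^2)$. These two choices give the upper bound in (4).

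For the lower bound, put $m=\min\{1,D^2\}$. For every $\tau$,
$$\tilde v_k^2\ge\frac{(1-k/N)^2}{\tilde\tau^2+2k}\ge\frac1{\tilde\tau^2+2k}-\frac1N.$$
Summing over $k$ and comparing with an integral gives
$$NB(\tau)\ge\tilde\tau^2D^2+\frac12\ln\Big(1+\frac{N}{1+\tilde\tau^2/2}\Big)\ge\tilde\tau^2D^2+\frac12\ln\frac{1+Nm}{1+m\tilde\tau^2/2}\ge\frac12\ln(1+Nm).\qquad\square$$

### A.5 PROOF OF PROPOSITION 1

Let $a_1=\min\{D^2,\frac18\}$ and $a_{j+1}=a_j(1-3a_j)/(1+a_j)$. Then
$$\frac1{a_{j+1}}=\frac1{a_j}+\frac4{1-3a_j}.$$
It follows first that $a_j\le1/(4j)$, and then that $1/a_j=4j+O(\ln 2j)$. Hence $a_j=1/(4j)+O(j^{-2}\ln2j)$, with constants depending on $D$.

We check by induction that the solution of (16) satisfies $s_j\ge1+a_j$. This holds for $j=1$, and it implies
$$s_{j+1}\ge2(1-a_j)-\frac{(1-a_j)^2}{1+a_j}=1+a_{j+1}.$$
Lemma 3 now applies to every realization of an affine rule. It gives
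$$n(\|T_n\|^2-D^2)\ge1+2\sum_{k\le n}a_k(1-k/n)\ge\tfrac12\ln n-C'.\qquad\square$$

### A.6 PROOF OF PROPOSITION 2

Write $S_k=kT_k$ and $S_0=0$. The greedy rule minimizes $\|S_{k-1}+p\|$ over $p\in\Pi$.

The upper bound is the standard argument. Lemma 1 gives $\|S_k\|^2\le(\|S_{k-1}\|+D)^2+1$. So $\|S_1\|^2\le D^2+1$, and by (5),
$$\frac{\|S_k\|^2}{k}\le\frac{\|S_{k-1}\|^2}{k-1}+D^2+\frac1k\qquad(k\ge2).$$
Summing proves the bound.

For the lower bound, put $\sigma^2=(1-\eta)/2$ and
$$a_j=\min\{\eta D^2,\ \sigma^2/4,\ (1-\eta)\sigma^2/j\},\qquad A_k=\sum_{j\le k}a_j.$$
With orthonormal $e_0,e_1,\dots$, define
$$x_1=(D+a_1/D)e_0+\sigma e_1,\qquad x_j=(D+a_j/D)e_0+\sigma(e_j-e_{j-1})\quad(j\ge2).$$
Let $\Pi$ be the union of the arcs of Appendix A.3, and put $q=De_0$. Then $\|x_j-q\|^2\le\eta+2\sigma^2=1$. The averages of the $x_j$ converge to $q$, and $\langle p,q\rangle\ge D^2$ on $\Pi$. So the range has the required parameters.

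We show by induction that $p_k=x_k$. If this holds before round $k$, then up to a term independent of $j$,
$$\|S_{k-1}+x_j\|^2=\varphi_k(a_j)+\sigma^2\nu_{kj},\qquad\varphi_k(a)=2ka+\frac{2A_{k-1}a+a^2}{D^2}.$$
Here $\nu_{kk}=1$ and $\nu_{kj}\ge2$ for $j\ne k$. Moreover $\nu_{kj}=3$ for $j>k\ge2$.

Indices $j<k$ are worse than $k$, because $a_j\ge a_k$. For indices $j>k$, note that $\varphi_k(a_k)\le2ka_k(1+\eta)$. This is less than $\sigma^2$ for $k=1$ and less than $2\sigma^2$ for $k\ge2$, so these indices are worse too. By (15), $x_k$ is the unique minimizer on $\Pi$.

The $e_0$-coordinate of $T_n$ is therefore $D+A_n/(nD)$. Hence
$$n(\|T_n\|^2-D^2)\ge2A_n=(1-\eta)^2\ln n-O(1),$$
where the last constant depends on $D$ and $\eta$. $\square$
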